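# How Many Rows Does a Known Factor Matrix Need for a Polyadic Decomposition to Be Unique?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tensor-based coding, one factor matrix $C$ of a third-order polyadic decomposition (PD) is designed and known, and the other two, $A$ and $B$, have to be recovered. We ask for the smallest number of rows for which some $C$ makes a given pair $(A,B)$ recoverable. The answer involves the density $d_A$, the largest ratio of the size of a set of columns of $A$ to its rank. For every complex pair whose Khatri–Rao product has full column rank, the smallest number is $\lceil d_A+d_B\rceil$ or $\lceil d_A+d_B\rceil-1$, and both values occur. Neither $A$ nor $B$ is assumed to be generic. When there are more than $d_A+d_B$ rows, almost every member of an explicit family of matrices $C$ works, and we compute the PD by linear algebra in a polynomial number of arithmetic operations. The method is a form of spatial smoothing with windows of fractional length. We also give a sufficient condition for PDs with a partial Hermitian symmetry.

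**Key words.** tensor, polyadic decomposition, known factor matrix, matroid density, spatial smoothing

**AMS subject classifications.** 15A69, 15A23, 05B35, 14H60

## 1. Introduction

A polyadic decomposition writes a tensor as a sum of rank-1 terms,

$$\mathcal X=\sum_{r=1}^R a_r\circ b_r\circ c_r\in\mathbb C^{I\times J\times K}.\tag{1.1}$$

Its use in signal separation rests on the uniqueness of the factor matrices $A=[a_1,\dots,a_R]$, $B=[b_1,\dots,b_R]$ and $C=[c_1,\dots,c_R]$. In communication schemes such as [13], $C$ is a code matrix that the receiver knows. Uniqueness with a known factor matrix was studied by Domanov and De Lathauwer [2] and by Sørensen and De Lathauwer [16]. The latter authors gave an algebraic algorithm and showed that $A$ and $B$ may even have collinear columns.

These results test a given $C$. A code matrix, however, is chosen, and each of its $K$ rows costs one observed slice. This suggests the following question. *Given $A$ and $B$, how small can $K$ be?*

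The conditions of [16] require $R\le K+\max(I,J)$. Later methods for unstructured, unknown factor matrices have a comparable range. These include the Lovitz–Petrov condition [11], which now has a polynomial-time algorithm [14], and Koszul–Young flattenings [7], which decompose generic $n\times n\times n$ tensors of rank up to $(2-\epsilon)n$. The closest earlier result is [15], where a Vandermonde factor and spatial smoothing give generic uniqueness if $\lceil R/I\rceil+\lceil R/J\rceil\le K$. All of these are sufficient conditions, and they do not say how many rows a particular pair needs.

We show that the number is governed by the densities $d_A$ and $d_B$, defined in (2.3). For all $A$ and $B$ without zero columns, the smallest possible $K$ satisfies

$$d_A+d_B-d_{A\odot B}\ \le\ K_{\min}(A,B)\ \le\ \lceil d_A+d_B\rceil .\tag{1.2}$$

If $A\odot B$ has full column rank, as it does in every canonical polyadic decomposition (CPD), then $d_{A\odot B}=1$ and (1.2) leaves two consecutive integers. Up to one row, the costs of $A$ and $B$ then simply add. Each cost depends only on which sets of columns are independent, and it does not matter how the columns of $A$ are paired with those of $B$.

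For $K>d_A+d_B$ the proof is constructive. It uses Vandermonde matrices whose first and last rows have been added together. Some such modification is needed: for generic $n\times n\times3$ problems the new matrices handle every $R<3n/2$, whereas no Vandermonde matrix goes beyond $n+O(\sqrt n)$.

Three existing ideas enter the proofs. The combinatorial input is the cyclic arboricity theorem of van den Heuvel and Thomassé [6]. Our smoothed matrix is a flattening by a vector bundle in the sense of [8, 12], for a type of bundle on the nodal cubic that is described in [3, 5]. For the case $K=d_A+d_B$ we use the link between sums of rank-1 terms and elementary modifications of bundles on a curve [9, 1].

Section 2 reviews the PD with a known factor matrix and the density. Section 3 derives the necessary condition, and section 4 the sufficient conditions and the algorithm. Section 5 combines them and treats the Hermitian variant. Section 6 compares the bounds with existing ones, and section 7 concludes.

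### 1.1. Notation

We write $\circ$, $\otimes$ and $\odot$ for the outer, Kronecker and columnwise Kronecker (Khatri–Rao) products. The conjugate of $A$ is $A^*$ and its rank is $r(A)$. The k-rank $k_A$ is the largest $k$ for which any $k$ columns are independent. The submatrix formed by the columns indexed by $S$ is $A^{(S)}$, and $P_H$ is the orthogonal projector onto $\operatorname{range}(H)^\perp$.

The rows of $C$ are numbered from $0$, so the slices of $\mathcal X$ are $X_k=\sum_r c_{kr}a_rb_r^T$ for $0\le k<K$. Stacking them gives $X_{(3)}=(C\odot A)B^T$. A property is *generic* if it holds outside the zero set of a nonzero polynomial. Throughout, $A$ and $B$ have no zero columns.

## 2. PD with a known factor matrix, and density

### 2.1. Existing uniqueness conditions

As in [16], the PD (1.1) with $C$ known is *unique* if $\mathcal X=\sum_r\hat a_r\circ\hat b_r\circ c_r$ implies $\hat a_r\hat b_r^T=a_rb_r^T$ for all $r$. We define $K_{\min}(A,B)$ as the least $K$ for which this holds for some $C\in\mathbb C^{K\times R}$. Taking the identity matrix for $C$ shows that $K_{\min}\le R$.

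The deterministic condition in [16, Theorem 4.8] asks, among other things, for a set $S$ such that $C^{(S)}$ and one of $A^{(S^c)}$, $B^{(S^c)}$ have full column rank. Its generic form is the following.

**Proposition 2.1** (see [16]). *Let $I\le J$. The PD with $C$ known is unique for generic $A,B,C$ if*

$$\begin{cases}R\le (K-1)I+1&\text{when }R\le J,\\[2pt] R\le \big(J(I-1)+I(K-1)+1\big)/I&\text{when }R>J.\end{cases}\tag{2.1}$$

For a Vandermonde matrix $C$, with columns $[1,z_r,\dots,z_r^{K-1}]^T$, spatial smoothing arranges the slices in a block Hankel matrix. This yields generic uniqueness, even for unknown generators $z_r$, if [15]

$$\lceil R/I\rceil+\lceil R/J\rceil\le K.\tag{2.2}$$

### 2.2. Density

The *density* of $A$ is the fractional arboricity of its column matroid,

$$d_A=\max_{\emptyset\ne S\subseteq\{1,\dots,R\}}\frac{|S|}{r(A^{(S)})}.\tag{2.3}$$

We have $1\le d_A\le R/k_A$, and $d_A=1$ exactly when $A$ has full column rank. Generically $d_A=\max(1,R/I)$.

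By Edmonds' theorem [4], $d_A\le p/q$ if and only if $q$ copies of the columns of $A$ can be split into $p$ independent sets. The density can therefore be computed in polynomial time by matroid partitioning. We need a cyclic refinement of this fact, namely the case of constant weights in [6, Theorem 2.1].

**Theorem 2.2** (see [6]). *Let $p,q$ be positive integers with $p\ge q\,d_A$. There are labels $x_1,\dots,x_R\in\mathbb Z/p\mathbb Z$ such that, for every set $W$ of $q$ consecutive residues, the columns $a_r$ with $x_r\in W$ are linearly independent.*

## 3. New necessary condition

The lower bound comes from perturbations of the terms that change the tensor only within a subblock.

**Theorem 3.1.** *Consider the PD (1.1) with an arbitrary $C$. Let $S,T\subseteq\{1,\dots,R\}$ be nonempty, and put $\alpha=r(A^{(S)})$ and $\beta=r(B^{(T)})$. If*

$$r(C)<\frac{|S|}{\alpha}+\frac{|T|}{\beta}-\frac{|S\cap T|}{\alpha\beta},\tag{3.1}$$

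*then $\mathcal X$ has infinitely many PDs with third factor matrix $C$. In particular, uniqueness with $C$ known implies*

$$r(C)\ge d_A+d_B-d_{A\odot B}.\tag{3.2}$$

*Proof.* Let $U=\operatorname{range}(A^{(S)})$ and $V=\operatorname{range}(B^{(T)})$. Define

$$\mathcal V_r=\begin{cases}\{uv^T:u\in U,\ v\in V\},&r\in S\cap T,\\ \{a_r(b_r+v)^T:v\in V\},&r\in S\setminus T,\\ \{(a_r+u)b_r^T:u\in U\},&r\in T\setminus S,\\ \{a_rb_r^T\},&\text{otherwise.}\end{cases}$$

These are irreducible varieties of matrices of rank at most one, of dimensions $\alpha+\beta-1$, $\beta$, $\alpha$ and $0$, respectively. Their product has dimension $\beta|S|+\alpha|T|-|S\cap T|$.

Each $\mathcal V_r$ contains $a_rb_r^T$, and $M_r-a_rb_r^T\in U\otimes V$ for all $M_r\in\mathcal V_r$. Hence

$$(M_1,\dots,M_R)\mapsto\sum_r(M_r-a_rb_r^T)\circ c_r$$

maps the product into a space of dimension $\alpha\beta\,r(C)$, and the fiber over zero is nonempty. Under (3.1), the fiber dimension theorem shows that this fiber has positive dimension. Each of its points is a PD of $\mathcal X$.

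Now let $S$ and $T$ attain $d_A$ and $d_B$. The vectors $a_r\otimes b_r$ with $r\in S\cap T$ lie in $U\otimes V$, so $|S\cap T|\le d_{A\odot B}\,\alpha\beta$. This gives (3.2). ∎

The theorem also applies when $C$ is unknown. Every unique CPD satisfies $r(C)\ge d_A+d_B-1$, as well as the two inequalities obtained by permuting the factor matrices.

## 4. New sufficient conditions

Subsection 4.1 treats $K>d_A+d_B$ by linear algebra and leads to an algorithm. Subsection 4.2 adds the case of equality by a geometric argument.

### 4.1. More than $d_A+d_B$ rows

We call $C$ a *wrapped Vandermonde matrix* with generators $z_1,\dots,z_R$ if

$$c_r=c(z_r),\qquad c(z)=[\,1+z^K,\ z,\ z^2,\ \dots,\ z^{K-1}\,]^T.\tag{4.1}$$

We first outline the idea. A block Hankel matrix has a whole number of block rows and block columns, which causes the two roundings in (2.2). For (4.1) we can join $q$ Hankel patterns in a cycle. The result has $p$ block rows and $Kq-p$ block columns, and every term contributes rank at most $q$. The effective window lengths are thus $p/q$ and $K-p/q$, and these can be matched to $d_A$ and $d_B$.

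For integers $p\ge q\ge1$ and $0\le s<q$, put

$$n_j=\lfloor (jp+s)/q\rfloor,\qquad j=0,\dots,q,$$

so that $0=n_0<n_1<\dots<n_q=p$. Let $e_0,\dots,e_{p-1}$ be the unit vectors of $\mathbb C^p$, with indices read modulo $p$. Define $F_{p,q,s}(z)\in\mathbb C^{p\times q}$ as the matrix with columns

$$\sum_{n=n_j}^{n_{j+1}}z^{\,n-n_j}e_n,\qquad j=0,\dots,q-1.\tag{4.2}$$

**Lemma 4.1.** *Let $q\le p\le(K-1)q$, and put $F=F_{p,q,0}$ and $G=F_{Kq-p,\,q,\,q-1}$. There are constant matrices $H_0,\dots,H_{K-1}$ such that*

$$F(z)G(z)^T=(1+z^K)H_0+\sum_{k=1}^{K-1}z^kH_k.\tag{4.3}$$

*Proof.* The breakpoints of $G$ are $m_j=\lceil j(Kq-p)/q\rceil=jK-n_j$. The degrees of the $j$th columns of $F$ and $G$ therefore add up to $K$. The coefficients of $z^0$ and $z^K$ in $FG^T$ are

$$\sum_{j=0}^{q-1}e_{n_j}e_{m_j}^T\qquad\text{and}\qquad\sum_{j=0}^{q-1}e_{n_{j+1}}e_{m_{j+1}}^T .$$

They are equal, because $n_q\equiv n_0$ modulo $p$ and $m_q\equiv m_0$ modulo $Kq-p$. ∎

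Write

$$F_A=[F(z_1)\otimes a_1,\ \dots,\ F(z_R)\otimes a_R]\in\mathbb C^{pI\times qR},$$

and define $G_B$ in the same way. By (4.1) and (4.3), the *smoothed matrix* $H$ factors as

$$H:=\sum_{k=0}^{K-1}H_k\otimes X_k=F_AG_B^T.\tag{4.4}$$

For example, $K=3$ and $p/q=3/2$ give

$$F=\begin{bmatrix}1&z^2\\ z&1\\0&z\end{bmatrix},\qquad G=\begin{bmatrix}1&z\\ z&0\\ z^2&1\end{bmatrix},\qquad H=\begin{bmatrix}X_0&X_1&2X_2\\2X_1&X_2&X_0\\X_2&0&X_1\end{bmatrix}.$$

To study $F_A$ for an arbitrary $A$, we let the matrices $F(z_r)$ degenerate to matrices of zeros and ones.

**Lemma 4.2.** *Let $F=F_{p,q,s}$. For $x\in\{0,\dots,p-1\}$, let $E(x)$ be the $p\times q$ matrix whose $j$th column is $e_{\nu_j}$, where $\nu_j=\lfloor(jp+s+x)/q\rfloor$.*

(i) *Row $n$ of $E(x)$ contains exactly one $1$ if $x$ lies in*
$$W_n=\{nq-s,\ \dots,\ nq-s+q-1\}\subseteq\mathbb Z/p\mathbb Z,$$
*and it is zero otherwise.*

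(ii) *For $t>0$ there are numbers $\zeta_x(t)$ and nonsingular diagonal matrices $D(t)$ and $D_x(t)$, with $D(t)$ independent of $x$, such that*
$$\lim_{t\to0}D(t)\,F(\zeta_x(t))\,D_x(t)=E(x).$$

*Proof.* (i) We have $\nu_j\equiv n$ modulo $p$ if and only if
$$jp+s+x\equiv nq+i \pmod{pq}$$
for some $0\le i<q$. A pair $(i,j)$ with this property exists if and only if $x\in W_n$. In that case $i$ is determined modulo $p$, hence unique because $q\le p$, and $i$ determines $j$.

(ii) Define real numbers $u_0,\dots,u_p$ by $u_0=0$ and

$$u_{n+1}-u_n=(n+1)q-jp-s-\tfrac12-h\qquad\text{for }n_j\le n<n_{j+1},$$

where the constant $h$ is chosen so that $u_p=0$. Put $D(t)=\operatorname{diag}(t^{u_0},\dots,t^{u_{p-1}})$ and $\zeta_x(t)=t^{h-x}$. Since $u_p=u_0$, the $j$th column of $D(t)F(\zeta_x(t))$ is

$$\sum_{n=n_j}^{n_{j+1}}t^{w_n}e_n,\qquad w_n=u_n+(n-n_j)(h-x).$$

Consecutive exponents differ by

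$$w_{n+1}-w_n=(n+1)q-(jp+s+x)-\tfrac12 .$$

This is negative for $n<\nu_j$ and positive for $n\ge\nu_j$. Moreover $n_j\le\nu_j\le n_{j+1}$. The smallest exponent is therefore attained only at $n=\nu_j$. Taking $t^{-w_{\nu_j}}$ as the $j$th diagonal entry of $D_x(t)$ proves the claim. ∎

**Lemma 4.3.** *Fix $A$ and let $F=F_{p,q,s}$.*

(i) *If $p\ge q\,d_A$, then $F_A$ has full column rank for generic $z_1,\dots,z_R$.*

(ii) *If $\gcd(p,q)=1$ and $p\ge(q+1)d_A+1$, then for generic $z_1,\dots,z_R$, every $r$ and every $a\in\mathbb C^I$,*

$$\operatorname{range}(F(z_r)\otimes a)\subseteq\operatorname{range}(F_A)\quad\Longrightarrow\quad a\in\operatorname{span}(a_r).\tag{4.5}$$

*Proof.* Given labels $x_1,\dots,x_R\in\{0,\dots,p-1\}$, take $z_l=\zeta_{x_l}(t)$ for $l=1,\dots,R$. After the row and column scalings of Lemma 4.2, $F_A$ tends to

$$E_A=[E(x_1)\otimes a_1,\ \dots,\ E(x_R)\otimes a_R].$$

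By Lemma 4.2(i), a column permutation makes $E_A$ block diagonal. Its blocks are $A^{(S_n)}$, where $S_n=\{l:x_l\in W_n\}$.

(i) Choose the labels by Theorem 2.2. Every block then has full column rank. Hence $F_A$ has full column rank for small $t$, and one of its maximal minors is a nonzero polynomial in the generators.

(ii) Fix $r$. We first construct labels modulo $p$ with two properties:

* (a) the columns whose labels lie in any $q+1$ consecutive residues are independent;
* (b) no other column has the same label as $a_r$.

Apply Theorem 2.2 with $(p-1,q+1)$ in place of $(p,q)$. Represent the labels by $0,\dots,p-2$, and shift them cyclically so that $x_r=p-2$. Then change $x_r$ to $p-1$ and read all labels modulo $p$. Property (b) is clear. The map that sends $p-1$ to $p-2$ and fixes the other residues restores the old labels. It takes $q+1$ consecutive residues modulo $p$ to at most $q+1$ consecutive residues modulo $p-1$. This proves (a).

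Consider the homogeneous linear system

$$F_AN=F(z_r)\otimes a\tag{4.6}$$

in the unknowns $N\in\mathbb C^{qR\times q}$ and $a\in\mathbb C^I$. It always has a solution with $a=a_r$, so it suffices to show that its solution space is generically one-dimensional. Nonsingular scalings preserve this dimension, and small perturbations cannot increase it. It is therefore enough to prove the same for the limit system $E_AN=E(x_r)\otimes a$.

By (a), $E_A$ has full column rank, so $a$ determines $N$. A solution satisfies $a\in\operatorname{range}(A^{(S_n)})$ whenever $x_r\in W_n$. Because $\gcd(p,q)=1$, every window of $q$ consecutive residues is one of the $W_n$. Thus, for each of the $q$ windows containing $x_r$, the vector $a$ has an expansion in the columns labeled in that window.

Slide the window one step at a time. Two successive windows together cover $q+1$ consecutive residues, so by (a) their expansions coincide. Hence there is a single expansion, and it uses only columns whose labels lie in all $q$ windows. Since $q\le p-1$, each residue other than $x_r$ is missed by some window containing $x_r$. By (b), $a$ is a multiple of $a_r$.

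This proves (4.5) generically for each $r$, and hence for all $r$ at once. ∎

**Theorem 4.4.** *Consider the PD (1.1), where $C$ is a known wrapped Vandermonde matrix. Let $q\le p\le(K-1)q$, and let $F$ and $H$ be as in Lemma 4.1 and (4.4). If*

$$\begin{cases}r(H)=qR,\\ \dim\{a\in\mathbb C^I: P_H(F(z_r)\otimes a)=0\}=1\quad\text{for all }r,\end{cases}\tag{4.7}$$

*then the PD with $C$ known is unique. For any fixed $A$ and $B$, condition (4.7) holds for generic generators if*

$$\gcd(p,q)=1\qquad\text{and}\qquad(q+1)d_A+1\le p\le q(K-d_B).\tag{4.8}$$

*If $K>d_A+d_B$, then (4.8) has a solution with $q\le2(K+2)IJ$.*

*Proof.* We begin with the deterministic statement. Any PD $(\hat A,\hat B,C)$ of $\mathcal X$ gives $H=F_{\hat A}G_{\hat B}^T$. Both factors have $qR$ columns. Hence both have full column rank, and $\operatorname{range}(F_{\hat A})=\operatorname{range}(H)$. It follows that $\hat a_r$ is a nonzero vector on the line in (4.7). The same holds for $a_r$, so after rescaling we may assume $\hat A=A$.

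Then $F_A(G_{\hat B}-G_B)^T=0$, which gives $G(z_r)\otimes(\hat b_r-b_r)=0$ for all $r$. Since $G_B$ has full column rank, $G(z_r)\ne0$, and so $\hat B=B$.

Next assume (4.8). Then $p\ge q\,d_A$ and $Kq-p\ge q\,d_B$. By Lemma 4.3(i), $F_A$ and $G_B$ generically have full column rank. Thus $r(H)=qR$ and $\operatorname{range}(H)=\operatorname{range}(F_A)$. Lemma 4.3(ii) gives the second line of (4.7).

Finally, let $\epsilon=K-d_A-d_B>0$. The denominators of $d_A$ and $d_B$ are at most $I$ and $J$, so $\epsilon\ge1/(IJ)$. Let $q$ be the least power of $2$ with $q\epsilon\ge K+2$. Since $\epsilon<K$, we have $q\le2(K+2)/\epsilon\le 2(K+2)IJ$. Because $d_A\le K-1$, the interval for $p$ in (4.8) has length $q\epsilon-d_A-1\ge2$. It therefore contains an odd integer. ∎

The proof leads to Algorithm 1. Its last two steps follow [16, Algorithm 1], with the subspace now taken from $H$.

> **Algorithm 1.** PD with a known wrapped Vandermonde factor, based on Theorem 4.4.
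>
> **Input:** $\mathcal X$, the generators $z_1,\dots,z_R$, and integers $p,q$.
>
> 1. Expand $F(z)G(z)^T$ as in (4.3), and form $H=\sum_kH_k\otimes X_k$.
> 2. Compute $P_H$.
> 3. For each $r$, find a nonzero solution $a_r$ of the linear system $P_H(F(z_r)\otimes a_r)=0$.
> 4. Set $B^T=(C\odot A)^\dagger X_{(3)}$.
>
> **Output:** $A$ and $B$.

In step 4, $C\odot A$ has full column rank, since otherwise $B$ would not be unique.

The densities need not be known. Condition (4.7) involves only $\mathcal X$ and $C$, so one may try all admissible pairs $(p,q)$ with $q\le2(K+2)IJ$ until it holds. The matrix $H$ has size $pI\times(Kq-p)J$, and the total number of arithmetic operations is polynomial in $I,J,K,R$. A run in which (4.7) holds also certifies uniqueness.

Nor does $C$ have to be adapted to the pair. Generators drawn from a distribution with a density work with probability one for each fixed pair with $d_A+d_B<K$, and hence for any countable family of such pairs at once.

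### 4.2. At least $d_A+d_B$ rows

When $K=d_A+d_B$, condition (4.8) has no solution. We then replace the singular curve (4.1) by a smooth curve of genus one. We use standard facts about vector bundles on curves, including the Harder–Narasimhan and Jordan–Hölder filtrations [10].

Given distinct smooth points $y_1,\dots,y_R$ of a projective curve, let $\mathcal S_A\subseteq\mathcal O^I$ be the sheaf of local sections $v$ with $a_r^Tv(y_r)=0$ for all $r$. It is a vector bundle with

$$\det\mathcal S_A=\mathcal O(-y_1-\dots-y_R).\tag{4.9}$$

Its dual $\mathcal S_A^\vee$ consists of the vector functions that have at most a simple pole at each $y_r$, with residue in $\operatorname{span}(a_r)$, and no other poles.

**Lemma 4.5.** *Given $A$ and $B$, there are a smooth projective curve $Y$ of genus one and distinct points $y_1,\dots,y_R\in Y$ with the following property. Every coherent quotient $\mathcal N$ of $\mathcal S_A$ satisfies*

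$$\deg\mathcal N\ge-d_A\operatorname{rk}\mathcal N,\tag{4.10}$$

*and the quotients that attain equality have only finitely many determinants. The same holds for $\mathcal S_B$ and $d_B$.*

*Proof.* Write $d_A=p/q$ and let $F=F_{p,q,0}$. Let $Y_0$ be the nodal cubic obtained from $\mathbb P^1$ by identifying $0$ and $\infty$. Starting from $\bigoplus_{j=0}^{q-1}\mathcal O(n_{j+1}-n_j)$, glue the fiber at $\infty$ of each summand to the fiber at $0$ of the next one, cyclically. This gives a bundle $\mathcal F$ of rank $q$ and degree $p$ on $Y_0$.

A global section of $\mathcal F$ is a tuple of polynomials in which the top coefficient of each equals the constant coefficient of the next. By (4.2), these are exactly the tuples $F(z)^Tw$ with $w\in\mathbb C^p$. Thus $h^0(\mathcal F)=p=\chi(\mathcal F)$, and $H^1(\mathcal F)=0$.

Take generic points $y_r=z_r$ and consider

$$0\to\mathcal S_A\otimes\mathcal F\to\mathcal F^I\to\bigoplus_r\mathcal F|_{y_r}\to0 .$$

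On global sections, the map from $\mathcal F^I$ is $F_A^T$, which is surjective by Lemma 4.3(i). Hence $H^1(\mathcal S_A\otimes\mathcal F)=0$. With the same points we obtain a bundle $\mathcal F'$ of slope $d_B$ such that $H^1(\mathcal S_B\otimes\mathcal F')=0$.

Now place $Y_0$ in a pencil of plane cubics with smooth general member. Over an étale neighborhood of its parameter, the smooth points $y_r$ extend to sections. The bundles $\mathcal F$ and $\mathcal F'$ extend as well, because the obstructions lie in second cohomology groups, which vanish on a curve. By semicontinuity, both vanishing statements persist on some smooth member $Y$.

If $\mathcal N$ is a quotient of $\mathcal S_A$ on $Y$, then $H^1(\mathcal N\otimes\mathcal F)=0$. Riemann–Roch gives
$$0\le\chi(\mathcal N\otimes\mathcal F)=q\deg\mathcal N+p\operatorname{rk}\mathcal N,$$
which is (4.10).

Suppose that a nonzero $\mathcal N$ attains equality. Applying (4.10) to its quotients shows that $\mathcal N$ is torsion-free and semistable, and that its slope is the minimal slope of $\mathcal S_A$. It is therefore a quotient of the last Harder–Narasimhan factor of $\mathcal S_A$, which has the same slope. The Jordan–Hölder factors of $\mathcal N$ are then among those of this fixed bundle, counted with multiplicity. This leaves finitely many possibilities for $\det\mathcal N$. The argument for $B$ is identical. ∎

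**Theorem 4.6.** *Fix $A$ and $B$, and let $K\ge d_A+d_B$.*

(i) *There is a $C\in\mathbb C^{K\times R}$ for which the PD (1.1) with $C$ known is unique.*

(ii) *For generic $C\in\mathbb C^{K\times R}$, the tuple $(a_rb_r^T)_r$ is isolated among the PDs of $\mathcal X$ with third factor matrix $C$.*

*Proof.* (i) Take $Y$ and $y_1,\dots,y_R$ from Lemma 4.5. Let $L$ be a line bundle of degree $K$, to be chosen below. Fix a basis $\sigma_0,\dots,\sigma_{K-1}$ of $H^0(L)$ and trivializations of $L$ near the $y_r$, and put $c_{kr}=\sigma_k(y_r)$.

Residues are taken with respect to these trivializations and a fixed nonzero holomorphic differential. By Serre duality there is an exact sequence

$$0\to H^0\big(L^{-1}(y_1+\dots+y_R)\big)\xrightarrow{\ \mathrm{res}\ }\mathbb C^R\xrightarrow{\ C\ }H^0(L)^\vee .\tag{4.11}$$

Let $(\hat A,\hat B,C)$ be a PD of $\mathcal X$. We may assume that $\hat b_r\ne0$ for all $r$, by writing any zero term with $\hat a_r=0$. Apply (4.11) to each entry of the relation $\sum_r(a_rb_r^T-\hat a_r\hat b_r^T)\circ c_r=0$. We obtain an $I\times J$ matrix $\Psi$ of meromorphic sections of $L^{-1}$ whose only poles are simple poles at the $y_r$, with

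$$\operatorname{res}_{y_r}\Psi=a_rb_r^T-\hat a_r\hat b_r^T .$$

We must show that $\Psi=0$. For a local section $v$ of $\mathcal S_{\hat B}$, the residue of $\Psi v$ at $y_r$ is $a_r\,b_r^Tv(y_r)$. Hence $\Psi$ defines a homomorphism

$$\psi:\mathcal S_{\hat B}\to\mathcal S_A^\vee\otimes L^{-1}\qquad\text{with}\qquad\ker\psi\subseteq\mathcal S_B.\tag{4.12}$$

Suppose that $\psi$ has rank $\rho\ge1$. Put
$$\mathcal M=(\operatorname{im}\psi\otimes L)^\vee,\qquad\mathcal N=\mathcal S_B/\ker\psi .$$
Both have rank $\rho$. By (4.9), $\det\mathcal S_{\hat B}=\det\mathcal S_B$, so $\det\mathcal N\cong\det(\operatorname{im}\psi)$. Consequently

$$\det\mathcal M\otimes\det\mathcal N\cong L^{-\rho}.\tag{4.13}$$

Dualizing the inclusion $\operatorname{im}\psi\otimes L\subseteq\mathcal S_A^\vee$ gives a map $\mathcal S_A\to\mathcal M$ with torsion cokernel. Lemma 4.5, applied to its image, yields $\deg\mathcal M\ge-\rho\,d_A$, with equality only if the map is surjective. The lemma also yields $\deg\mathcal N\ge-\rho\,d_B$. On the other hand, (4.13) gives

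$$\deg\mathcal M+\deg\mathcal N=-\rho K\le-\rho(d_A+d_B).$$

Both inequalities are thus equalities. By Lemma 4.5, the left side of (4.13) belongs to a finite set that does not depend on $L$, $\hat A$ or $\hat B$. Since $\rho\le I$ and the map $L\mapsto L^{-\rho}$ is finite-to-one, only finitely many $L$ can satisfy (4.13). There are infinitely many line bundles of degree $K$, and we choose one outside this finite set. Then $\psi=0$, so $\Psi=0$.

(ii) Keep this $C$, and suppose that $\sum_r(\dot a_rb_r^T+a_r\dot b_r^T)\circ c_r=0$. Now (4.11) gives a matrix $\Psi$ with residues $\dot a_rb_r^T+a_r\dot b_r^T$. It satisfies (4.12) with $\hat B=B$, and so it vanishes by the same argument.

Hence the map $(M_r)_r\mapsto\sum_rM_r\circ c_r$, defined on tuples of rank-1 matrices, has injective differential at $(a_rb_r^T)_r$. This is a Zariski-open condition on $C$, and it implies that the map is locally injective. ∎

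## 5. The minimal number of rows and a Hermitian variant

### 5.1. The minimal number of rows

Theorems 3.1 and 4.6 together give the main result.

**Theorem 5.1.** *For all $A\in\mathbb C^{I\times R}$ and $B\in\mathbb C^{J\times R}$ without zero columns,*

$$d_A+d_B-d_{A\odot B}\le K_{\min}(A,B)\le\lceil d_A+d_B\rceil .$$

*If $A\odot B$ has full column rank, then*

$$K_{\min}(A,B)\in\big\{\lceil d_A+d_B\rceil-1,\ \lceil d_A+d_B\rceil\big\},\tag{5.1}$$

*and both values occur. If $d_A$ and $d_B$ are attained on disjoint sets of columns, then $K_{\min}(A,B)=\lceil d_A+d_B\rceil$, whatever the rank of $A\odot B$.*

*Proof.* The two bounds are (3.2) and Theorem 4.6(i). If $A\odot B$ has full column rank, then $d_{A\odot B}=1$, and (5.1) follows because $K_{\min}$ is an integer. The last statement follows from (3.1) with $S\cap T=\emptyset$.

For the larger value in (5.1), let $A$ and $B$ be identity matrices of order $R\ge2$. Then $d_A+d_B=2$, and Theorem 3.1 gives $K_{\min}\ge2-1/R>1$.

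For the smaller value, let $I,K\ge2$ and $J=R=(K-1)I+1$, and take $A$ and $B$ generic. Then $d_A+d_B=K+1/I$, while $K$ rows suffice by Proposition 2.1. ∎

The rank assumption in (5.1) cannot be dropped. For $I=J=1$ we have $K_{\min}=R$ and $d_A+d_B=2R$.

Under that assumption, efficient recovery costs almost nothing in rows. Suppose that some $C$ with $K$ rows makes the PD unique, for whatever reason. Then Algorithm 1 succeeds for a generic wrapped Vandermonde matrix with $K+2$ rows, and already with $K+1$ rows if $d_A+d_B$ is not an integer.

Since $d_A\le R/k_A$, a suitable $C$ exists under the Kruskal-type condition
$$R/k_A+R/k_B\le K.$$
The densities can be much smaller than these ratios. For example, let the terms be the edges $(i,j)$ of a simple bipartite graph, with $a_r=e_i$ and $b_r=e_j$. Then $d_A$ and $d_B$ are the maximum degrees on the two sides. For a 3-regular graph we have $k_A=k_B=1$ and $K_{\min}\in\{5,6\}$, however large $R$ is. The condition of [16] needs at least $2R/3$ rows in this example.

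### 5.2. PD with partial Hermitian symmetry

When $B=A^*$, the slices $X_k^H$ are also available, and they correspond to the factor matrix $C^*$. This observation from [16, section 5.2] halves our sufficient bound.

**Corollary 5.2.** *Fix $A$ and let $K>d_A$. For almost all $z_1,\dots,z_R$ on the unit circle, the PD $\sum_ra_r\circ a_r^*\circ c_r$ with known vectors*

$$c_r=\big[\,1+\mathrm i(z_r^K+z_r^{-K}),\ z_r,\ \dots,\ z_r^{K-1}\big]^T$$

*is unique among PDs of this form. It can be computed in a polynomial number of arithmetic operations.*

*Proof.* Adjoining the slices $X_k^H$ gives a PD with third factor matrix $\left[\begin{smallmatrix}C\\ C^*\end{smallmatrix}\right]$. An invertible row transformation turns the entries of its $r$th column into $z_r^K+z_r^{-K}$ and $z_r^k$ for $-K<k<K$. This column is $z_r^{-K}$ times a wrapped Vandermonde vector of length $2K$.

Absorb the scalar $z_r^{-K}$ into $b_r=a_r^*$, which does not affect the rank of $G_B$. Since $2K>d_A+d_{A^*}$, Theorem 4.4 applies outside the zero set of a nonzero polynomial. That set meets the product of unit circles in a null set. ∎

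## 6. Comparison with existing bounds

For generic $A$ and $B$ with $R\ge\max(I,J)$, Algorithm 1 applies when $R<IJK/(I+J)$. By Theorem 3.1, no $C$ gives uniqueness when $R>IJK/(I+J-1)$. Table 1 evaluates these bounds and those of section 2.

**Table 1.** *Largest $R$ allowed by each condition, for generic $A$ and $B$.*

| $(I,J,K)$ | generic $C$, (2.1) | Vandermonde $C$, (2.2) | Algorithm 1 | Theorem 4.6(i) | upper bound for every $C$ |
|---|---|---|---|---|---|
| $(20,20,3)$ | 21 | 20 | 29 | 30 | 30 |
| $(20,20,5)$ | 23 | 40 | 49 | 50 | 51 |
| $(12,30,4)$ | 30 | 30 | 34 | 34 | 35 |

Ordinary smoothing [15] can also be combined with Edmonds' theorem [4], which leads to $\lceil d_A\rceil+\lceil d_B\rceil$ rows. Section 4 removes the separate rounding. This saves at most one row, but Table 1 shows that one row is worth many terms when $K$ is small. The following result shows that a finer analysis of Vandermonde matrices could not achieve the same gain.

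**Proposition 6.1.** *Let $I=J=n\le R\le2n$ and $K=3$, and suppose that $AB^T$ is nonsingular. If $(R-n)^2>R$, then the PD with $C$ known is not unique for any Vandermonde matrix $C$.*

*Proof.* Consider the tuples of $R$ matrices of size $n\times n$ and rank at most one whose sum is nonsingular. They form an irreducible variety of dimension $R(2n-1)$. For the tensor given by such a tuple, $X_0$ is nonsingular and $\left[\begin{smallmatrix}X_0&X_1\\X_1&X_2\end{smallmatrix}\right]$ has rank at most $R$. Hence $X_2-X_1X_0^{-1}X_1$ has rank at most $R-n$.

The tensors with this property form a variety of dimension $3n^2-(2n-R)^2$. Every nonempty fiber of the map from tuples to tensors therefore has dimension at least

$$R(2n-1)-3n^2+(2n-R)^2=(R-n)^2-R>0.\qquad∎$$

In the first row of Table 1, every Vandermonde matrix thus fails for $26\le R\le29$, where Algorithm 1 succeeds.

## 7. Conclusion

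We asked how many rows a known factor matrix needs in order to make the other two factor matrices recoverable. When $A\odot B$ has full column rank, the answer is $\lceil d_A+d_B\rceil$ or one less. With more than $d_A+d_B$ rows, a generic wrapped Vandermonde matrix suffices, and the PD follows from linear systems of polynomial size.

Some questions remain. We have no general criterion that chooses between the two values in (5.1), and no algorithm for the case $K=d_A+d_B$. For an unstructured generic $C$ with $K\ge d_A+d_B$ we proved local uniqueness only. Finally, all results concern exact data, and the conditioning of Algorithm 1 has still to be studied.
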